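\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,left=1in,top=1in,right=1in,bottom=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Binary segmentation with functional data]{A short proof of the consistency of binary segmentation with functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rice and Zhang showed that binary segmentation, applied to the norm of the CUSUM process, consistently estimates the number and locations of mean changes in a Hilbert space valued time series. We give a short, self-contained proof of their theorem, with the same assumptions, thresholds and localization rate. The main step compares the parabola that normalizes the CUSUM process with one of its chords. The resulting inequality holds on every sub-sample, and replaces both Venkatraman's analysis of the CUSUM mean function and the usual induction over the stages of the algorithm.
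\end{abstract}
\maketitle

\section{Introduction}

A series of curves recorded over time can be modelled as a time series with values in a separable Hilbert space; see \cite{bosq}. When the mean of such a series shifts abruptly, one would like to know how many shifts took place, and when. Methods for a single change in a functional mean were developed by \cite{berkes} and \cite{aue}, among others, and \cite{horvath} give a broad account of the subject.

Binary segmentation, which goes back to \cite{scott} and \cite{vostrikova}, handles several changes by cutting the sample at one estimated change point and then treating the two pieces in the same way. Its consistency for scalar Gaussian data was studied by \cite{venkatraman} and \cite{fryzlewicz}. \cite{rice} established consistency for Hilbert space valued data, with linear process errors and a growing number of changes. Later work includes \cite{bastian} on functional data and \cite{cai} on scalar data with nonstationary errors.

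The main difficulty is to show that the norm of the mean of the CUSUM process falls quickly enough below its maximum as one moves away from the change points. Rice and Zhang, whose proof consists of seven lemmas, find the shape of this function by a case analysis of its derivative, and take its rate of decay from Lemma 2.6 of \cite{venkatraman}. Their estimates require the sub-sample to contain an undetected change and to have endpoints close to true changes, so these properties must be tracked through the recursion. Venkatraman's lemmas also underlie the analyses of wild binary segmentation in \cite{wangsamworth} and \cite{wyr}.

This note proves the theorem of Rice and Zhang without those steps. Between two change points, the squared norm of the mean CUSUM is a convex function divided by a parabola. Comparing the parabola with its chord gives the required decay in a few lines, on an arbitrary sub-sample. We can then check directly that every estimate is near a change point, that no two estimates are near the same one, and that no change point is missed. An elementary moment bound controls the errors, in place of the exponential inequality for linear processes used in the original proof.

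The fact that the mean CUSUM peaks at a change point is due to \cite{venkatraman}. Convexity or quasiconvexity of a population criterion between change points is also a known tool; see \cite{bai}, \cite{matteson} and \cite{kovacs}. What we have not found in earlier work is the chord inequality \eqref{chord}, and its use to dispense with the induction. The remaining ingredients are standard, and are credited where they appear.

Section \ref{main} gives the model, the algorithm and the theorem. Section \ref{sec-proofs} contains the proof.

\section{Problem Statement and Main Results}\label{main}

The setting is that of \cite{rice}. Let $\mathcal H$ be a separable Hilbert space, which we may regard as real, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The observations $X_1,\dots,X_n\in\mathcal H$ satisfy
\begin{equation}\label{model}
X_i=\mu_j+\varepsilon_i\qquad\text{for } v_j<i\le v_{j+1},\quad 0\le j\le m_n .
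\end{equation}
Here the errors $\varepsilon_i$ are centered. The integers $0=v_0<v_1<\dots<v_{m_n+1}=n$ and the means $\mu_j\in\mathcal H$ are deterministic, and may depend on $n$. The change points are $v_1,\dots,v_{m_n}$.

Let $S_k=X_1+\dots+X_k$, with $S_0=0$. For integers $0\le l<k<u\le n$, the CUSUM process is
\begin{align}
\mathcal S_{l,u}^k
&=\sqrt{\frac{u-l}{(k-l)(u-k)}}\left[S_k-S_l-\frac{k-l}{u-l}(S_u-S_l)\right]\label{cusum}\\
&=\sqrt{\frac{(k-l)(u-k)}{u-l}}\left[\frac{S_k-S_l}{k-l}-\frac{S_u-S_k}{u-k}\right].\label{cusum2}
\end{align}
Binary segmentation with threshold $\xi_n$ is the following recursion, in which ties may be broken by any fixed rule.

\medskip
\noindent\textbf{Function} BINSEG$(l,u,\xi_n)$.
\begin{enumerate}[1.]
\item If $u-l\le1$, stop.
\item Let $\hat k$ maximize $\|\mathcal S_{l,u}^k\|$ over $l<k<u$. If $\|\mathcal S_{l,u}^{\hat k}\|\le\xi_n$, stop.
\item Record $\hat k$ as an estimate, and run BINSEG$(l,\hat k,\xi_n)$ and BINSEG$(\hat k,u,\xi_n)$.
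\end{enumerate}
\medskip

Let $\hat v_1<\dots<\hat v_{\hat m_n}$ be the estimates recorded by BINSEG$(l_0,n,\xi_n)$, where $l_0\in\{0,1\}$. Rice and Zhang take $l_0=1$ in their definition and $l_0=0$ in their proof, and we cover both choices. Their assumptions are as follows, with the means indexed as in \eqref{model}.

\begin{assumption}\label{err}
The errors form an invertible linear process $\varepsilon_i=\sum_{j\ge0}h_j(w_{i-j})$. The $w_i$, $i\in\mathbb Z$, are independent, identically distributed and centered elements of $\mathcal H$ with $0<\mathbb E\|w_0\|^2<\infty$. The $h_j$ are linear operators on $\mathcal H$, $h_0$ is the identity, and the operator norms satisfy $\|h_j\|_{\mathcal L}<a\rho^j$ for some $a>0$ and $\rho\in(0,1)$. Also, $\mathbb E\exp(\iota\|\varepsilon_0\|)<\infty$ for some $\iota>0$.
\end{assumption}

\begin{assumption}\label{jump}
There is an $\eta>0$ such that $\|\mu_j-\mu_{j-1}\|>\eta$ for all $n$ and $1\le j\le m_n$.
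\end{assumption}

\begin{assumption}\label{spacing}
There are $c_1>0$ and $0\le\omega<1/8$ such that $v_{j+1}-v_j\ge\delta_n:=c_1n^{1-\omega}$ for $0\le j\le m_n$.
\end{assumption}

\begin{assumption}\label{bounded}
There is a $B<\infty$ such that $\|\mu_j\|<B$ for all $n$ and $0\le j\le m_n$.
\end{assumption}

\begin{theorem}[Rice and Zhang]\label{main-thm}
Let Assumptions \ref{err}--\ref{bounded} hold, let $0<e<1/8-\omega$ be a constant, and suppose that
\[
n^{3/8+e}<\xi_n<n^{1/2-\omega-e}.
\]
Then, with $f_n=n^{5/8+\omega}\log n$,
\[
\Pr\bigl(\hat m_n=m_n\ \text{ and }\ |\hat v_j-v_j|\le f_n\text{ for all }1\le j\le m_n\bigr)\to1
\qquad\text{as } n\to\infty .
\]
\end{theorem}

\section{Proof of Theorem \ref{main-thm}}\label{sec-proofs}

Write $\mathcal S_{l,u}^k=\Theta_{l,u}^k+\mathcal W_{l,u}^k$, where $\Theta_{l,u}^k$ is the CUSUM process of the means $\mathbb EX_i$ and $\mathcal W_{l,u}^k$ is that of the errors. We need one lemma for each term. The first uses the classical counting argument for even moments of a sum of independent variables.

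\begin{lemma}\label{noise}
The event $\mathcal A_n=\{\max_{0\le l<k<u\le n}\|\mathcal W_{l,u}^k\|\le n^e\}$ satisfies $\Pr(\mathcal A_n)\to1$.
\end{lemma}

\begin{proof}
Fix an integer $p>1/e$, and write $|Y|_{2p}=(\mathbb E\|Y\|^{2p})^{1/(2p)}$. Since $h_0$ is the identity, $w_0=\mathbb E[\varepsilon_0\mid w_0]$, so Jensen's inequality gives $|w_0|_{2p}\le|\varepsilon_0|_{2p}<\infty$. Expand
\[
\mathbb E\|w_1+\dots+w_N\|^{2p}=\sum_{1\le i_1,\dots,i_{2p}\le N}\mathbb E\bigl[\langle w_{i_1},w_{i_2}\rangle\cdots\langle w_{i_{2p-1}},w_{i_{2p}}\rangle\bigr].
\]
A term in which some index occurs exactly once vanishes, because the $w_i$ are independent and centered. The other terms have at most $p$ distinct indices, so there are at most $N^pp^{2p}$ of them. Each is at most $\mathbb E\|w_0\|^{2p}$ by H\"older's inequality. Hence $|w_1+\dots+w_N|_{2p}\le p\sqrt N\,|w_0|_{2p}$.

For $s<t$, let $Z_{s,t}=(t-s)^{-1/2}\sum_{i=s+1}^t\varepsilon_i$. By Minkowski's inequality,
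\[
|Z_{s,t}|_{2p}\le\sum_{j\ge0}\frac{\|h_j\|_{\mathcal L}}{\sqrt{t-s}}\,\Bigl|\sum_{i=s+1}^tw_{i-j}\Bigr|_{2p}\le\frac{ap\,|w_0|_{2p}}{1-\rho}=:C .
\]
By \eqref{cusum2}, $\|\mathcal W_{l,u}^k\|\le\|Z_{l,k}\|+\|Z_{k,u}\|$. Markov's inequality now gives
\[
\Pr(\mathcal A_n^c)\le\sum_{0\le s<t\le n}\Pr\bigl(\|Z_{s,t}\|>n^e/2\bigr)\le(2C)^{2p}\,n^{2-2pe}\to0.\qedhere
\]
\end{proof}

The second lemma is deterministic, and part (a) is its main point. Parts (b) and (c) are familiar bounds, versions of which appear in Lemmas 3.7 and 3.3 of \cite{rice}. Let
\[
d(k)=\min_{0\le j\le m_n+1}|k-v_j|,\qquad \theta_{l,u}=\max_{l<k<u}\|\Theta_{l,u}^k\| .
\]

\begin{lemma}\label{signal}
The following hold for all integers $0\le l<k<u\le n$.
\begin{enumerate}[(a)]
\item $\theta_{l,u}-\|\Theta_{l,u}^k\|\ge\theta_{l,u}\,\delta_n\,d(k)/(4n^2)$.
\item $\|\Theta_{l,u}^k\|^2\le4B^2\min(k-l,u-k)$.
\item If $[v_j-r,v_j+r]\subseteq[l,u]$ for some $1\le j\le m_n$ and some integer $1\le r\le\delta_n$, then $\theta_{l,u}\ge\eta r/(2\sqrt n)$.
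\end{enumerate}
\end{lemma}

\begin{proof}
Write $\theta=\theta_{l,u}$. Let $M$ be the linear interpolation of $i\mapsto\mathbb ES_i$, and put
\[
P(x)=M(x)-M(l)-\frac{x-l}{u-l}\bigl(M(u)-M(l)\bigr),\qquad q(x)=\frac{(x-l)(u-x)}{u-l}.
\]
Then $\Theta_{l,u}^k=P(k)/\sqrt{q(k)}$ by \eqref{cusum}, and $P(l)=P(u)=0$. Therefore
\begin{equation}\label{envelope}
\|P(i)\|^2\le\theta^2q(i)\qquad\text{for all integers } l\le i\le u .
\end{equation}

(a) Choose $j$ with $v_j\le k\le v_{j+1}$, and let $[s,t]=[v_j,v_{j+1}]\cap[l,u]$. On $[s,t]$ the function $P$ is affine, so $\|P\|^2$ is convex. The chord of $q$ over $[s,t]$ is
\[
L(x)=q(x)-\frac{(x-s)(t-x)}{u-l},
\]
since this function is affine and agrees with $q$ at $s$ and $t$. By \eqref{envelope}, the convex function $\|P\|^2-\theta^2L$ is nonpositive at $s$ and at $t$, and hence at $k$. Dividing by $q(k)$, we obtain
\begin{equation}\label{chord}
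\|\Theta_{l,u}^k\|^2\le\theta^2\left(1-\frac{k-s}{k-l}\cdot\frac{t-k}{u-k}\right).
\end{equation}
The first fraction equals $1$ or $(k-v_j)/(k-l)$, so it is at least $(k-v_j)/n$. Likewise the second is at least $(v_{j+1}-k)/n$. The smaller of $k-v_j$ and $v_{j+1}-k$ is $d(k)$, and the larger is at least $\delta_n/2$. The product of the fractions is thus at least $\delta_nd(k)/(2n^2)$, and (a) follows from $\sqrt{1-y}\le1-y/2$ for $0\le y\le1$.

(b) By \eqref{cusum2} and Assumption \ref{bounded}, $\|\Theta_{l,u}^k\|^2\le4B^2q(k)\le4B^2\min(k-l,u-k)$.

(c) Since $r\le\delta_n$, we have $r(\mu_j-\mu_{j-1})=P(v_j+r)-2P(v_j)+P(v_j-r)$. The left side has norm at least $\eta r$. The right side has norm at most $2\theta\sqrt n$, by \eqref{envelope} and $q\le n/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-thm}]
Let $r=\lfloor\delta_n/2\rfloor$. The conditions on $\xi_n$ and $\omega$ imply that, for all large $n$,
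\begin{equation}\label{large}
n^e\le\frac{\xi_n}{2},\qquad \frac{16}{c_1}\le\log n,\qquad
2\le2f_n<\min\Bigl(\delta_n,\frac{\xi_n^2}{16B^2}\Bigr),\qquad
2\xi_n<\frac{\eta r}{2\sqrt n}.
\end{equation}
Fix such an $n$. By Lemma \ref{noise}, it suffices to show that the event in the theorem holds on $\mathcal A_n$. On $\mathcal A_n$, the norms $\|\mathcal S_{l,u}^k\|$ and $\|\Theta_{l,u}^k\|$ always differ by at most $n^e$. So any estimate $\hat k$, recorded on a sub-sample $(l,u)$, satisfies
\begin{equation}\label{accepted}
\theta_{l,u}-\|\Theta_{l,u}^{\hat k}\|\le2n^e,\qquad
\theta_{l,u}\ge\|\Theta_{l,u}^{\hat k}\|>\xi_n-n^e\ge\xi_n/2 .
\end{equation}

\emph{Every estimate is close to some $v_j$.} By Lemma \ref{signal}(a) and \eqref{accepted},
\[
d(\hat k)\le\frac{8n^{2+e}}{\theta_{l,u}\,\delta_n}\le\frac{16n^{2+e}}{\xi_n\delta_n}\le\frac{16}{c_1}\,n^{5/8+\omega}\le f_n .
\]
Match $\hat k$ to the point $v_j$, $0\le j\le m_n+1$, that lies within $f_n$ of it. Since $2f_n<\delta_n$, this point is unique and the matching preserves order.

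\emph{Distinct estimates are matched to distinct change points.} By Lemma \ref{signal}(b) and \eqref{accepted},
\[
\min(\hat k-l,u-\hat k)\ge\frac{\xi_n^2}{16B^2}>2f_n .
\]
Neither $0$, nor $n$, nor any estimate recorded before $\hat k$ lies strictly between $l$ and $u$. Hence the estimates are more than $2f_n$ away from one another, and from $0$ and $n$. So the matching is injective, and uses neither $v_0$ nor $v_{m_n+1}$.

\emph{Every change point is matched.} Suppose that $v_j$ is unmatched, where $1\le j\le m_n$. Each of the points $l_0,\hat v_1,\dots,\hat v_{\hat m_n},n$ is then within $f_n$ of some $v_i$ with $i\ne j$, and so is at least $\delta_n-f_n\ge r$ away from $v_j$. Thus two consecutive points $l<u$ of this list satisfy $[v_j-r,v_j+r]\subseteq[l,u]$. Because they are consecutive, BINSEG$(l,u,\xi_n)$ was called and stopped without recording an estimate. But $u-l\ge2$, and by Lemma \ref{signal}(c) and \eqref{large},
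\[
\max_{l<k<u}\|\mathcal S_{l,u}^k\|\ge\frac{\eta r}{2\sqrt n}-n^e>\xi_n ,
\]
which is a contradiction.

The matching is therefore an increasing bijection from the estimates to $\{v_1,\dots,v_{m_n}\}$. That is, $\hat m_n=m_n$ and $|\hat v_j-v_j|\le f_n$ for every $j$.
\end{proof}

\begin{remark}
The proof does not use invertibility. The geometric decay and the exponential moment in Assumption \ref{err} enter only through $\sum_j\|h_j\|_{\mathcal L}<\infty$ and $\mathbb E\|\varepsilon_0\|^{2p}<\infty$ for one integer $p>1/e$, so the theorem also holds under these weaker conditions.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Aue et al.(2009)]{aue}
Aue, A., Gabrys, R., Horv\'ath, L., and Kokoszka, P. (2009). Estimation of a change-point in the mean function of functional data. \emph{Journal of Multivariate Analysis}, 100, 2254--2269.

\bibitem[Bai(1997)]{bai}
Bai, J. (1997). Estimating multiple breaks one at a time. \emph{Econometric Theory}, 13, 315--352.

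\bibitem[Bastian et al.(2023)]{bastian}
Bastian, P., Basu, R., and Dette, H. (2023). Multiple change point detection in functional data with applications to biomechanical fatigue data. arXiv:2312.11108.

\bibitem[Berkes et al.(2009)]{berkes}
Berkes, I., Gabrys, R., Horv\'ath, L., and Kokoszka, P. (2009). Detecting changes in the mean of functional observations. \emph{Journal of the Royal Statistical Society, Series B}, 71, 927--946.

\bibitem[Bosq(2000)]{bosq}
Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.

\bibitem[Cai and Zhou(2026)]{cai}
Cai, L. and Zhou, Z. (2026). Recursive multiple change point detection of nonstationary time series: instability tests, estimation and confidence intervals. arXiv:2608.13352.

\bibitem[Fryzlewicz(2014)]{fryzlewicz}
Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. \emph{Annals of Statistics}, 42, 2243--2281.

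\bibitem[Horv\'ath and Rice(2024)]{horvath}
Horv\'ath, L. and Rice, G. (2024). \emph{Change Point Analysis for Time Series}. Springer.

\bibitem[Kov\'acs et al.(2020)]{kovacs}
Kov\'acs, S., Li, H., Haubner, L., Munk, A., and B\"uhlmann, P. (2020). Optimistic search: change point estimation for large-scale data via adaptive logarithmic queries. arXiv:2010.10194.

\bibitem[Matteson and James(2014)]{matteson}
Matteson, D. S. and James, N. A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. \emph{Journal of the American Statistical Association}, 109, 334--345.

\bibitem[Rice and Zhang(2020)]{rice}
Rice, G. and Zhang, C. (2020). Consistency of binary segmentation for multiple change point estimation with functional data. arXiv preprint, January 2020. Published in \emph{Statistics \& Probability Letters} (2022). Statements and lemma numbers cited here are those of the preprint.

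\bibitem[Scott and Knott(1974)]{scott}
Scott, A. J. and Knott, M. (1974). A cluster analysis method for grouping means in the analysis of variance. \emph{Biometrics}, 30, 507--512.

\bibitem[Venkatraman(1992)]{venkatraman}
Venkatraman, E. S. (1992). \emph{Consistency Results in Multiple Change-Point Problems}. PhD thesis, Stanford University.

\bibitem[Vostrikova(1981)]{vostrikova}
Vostrikova, L. Ju. (1981). Detecting ``disorder'' in multidimensional random processes. \emph{Soviet Mathematics Doklady}, 24, 55--59.

\bibitem[Wang et al.(2020)]{wyr}
Wang, D., Yu, Y., and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. \emph{Electronic Journal of Statistics}, 14, 1917--1961.

\bibitem[Wang and Samworth(2018)]{wangsamworth}
Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. \emph{Journal of the Royal Statistical Society, Series B}, 80, 57--83.

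\end{thebibliography}

\end{document}
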